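# CONVERGENCE OF FINITE HORIZON BELLMAN EQUATIONS FOR LINEAR CONVEX CONTROL BELOW THE CRITICAL RISK PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete time linear systems of any dimension, with i.i.d. coefficients and noise and a strictly convex coercive cost, are studied under the exponential criterion. No density, minorization or irreducibility is assumed. The critical risk parameter is the supremum of those for which the optimal long run cost is bounded in the initial state. For every smaller positive parameter the normalized finite horizon values converge to the unique minimal solution of the long run Bellman equation, and the optimal feedbacks converge as well. The normalized discounted values have the same limit. These results extend to strictly monotone convex risk functionals that are continuous from below. For the exponential criterion the convergence is geometric if the matrices are deterministic and stabilizable, the control is unconstrained, and the cost has a continuous Hessian bounded above and away from zero. A scalar Gaussian example shows that convergence can fail at the critical parameter even when the long run cost is finite.

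2020 *Mathematics Subject Classification*: Primary 93E20; Secondary 90C40, 60J05.

*Key words and phrases*: linear convex control, risk sensitive control, relative value iteration, asymptotic coupling.

**1. Introduction.** The subject of this paper is the controlled system in $\mathbb R^d$

$$x_{n+1}=A_{n+1}x_n+B_{n+1}u_n+W_{n+1},\tag{1}$$

where the triples $(A_n,B_n,W_n)$ are independent copies of a triple $(A,B,W)$. A strategy $\pi$ chooses $u_n$ in a nonempty closed convex set $U\subset\mathbb R^m$ as a Borel function of the first $n$ triples. Throughout, the cost $c:\mathbb R^{d+m}\to[0,\infty)$ is strictly convex and tends to infinity at infinity. For $\gamma>0$ and $S_n=\sum_{t<n}c(x_t,u_t)$ put

$$v_n(x)=\inf_\pi\ln E_x^\pi e^{\gamma S_n},\qquad J_x^\gamma(\pi)=\limsup_{n\to\infty}\frac1n\ln E_x^\pi e^{\gamma S_n}.\tag{2}$$

The long run Bellman equation is

$$e^{h(x)+\lambda}=\min_{u\in U}e^{\gamma c(x,u)}Ee^{h(Ax+Bu+W)}.\tag{3}$$

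In the linear quadratic Gaussian case the $v_n$ are given by a Riccati recursion, whose convergence ties (3) to the finite horizon problems (see [18]). Duncan, Pasik-Duncan and Stettner [9] began a corresponding theory for convex costs. For a scalar system with symmetric noise and even costs they solved (3) along a subsequence of discount factors. From the $v_n$ they could extract only a sequence of functions linked by the dynamic programming recursion, and they did not expect these functions to coincide [9, Remark 9.2].

It is shown here that such limits do coincide, for the general system (1) and every $\gamma<\gamma_c$. Here $\gamma_c$ is the supremum of those $\gamma$ for which $\sup_x\inf_\pi J^\gamma_x(\pi)<\infty$. The results are as follows.

* For $\gamma<\gamma_c$ one has $v_n-v_n(0)\to h$ and $v_{n+1}-v_n\to\lambda$, where $(h,\lambda)$ is the unique minimal solution of (3), and the optimal feedbacks converge (Theorem 5.1). No smoothness or upper growth bound is imposed on $c$. The proof also covers the additive criterion and other strictly monotone convex risk functionals, each below its own critical parameter.
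* Suppose also that $(A,B)$ is deterministic and stabilizable, $U=\mathbb R^m$, and $c$ has a continuous Hessian bounded above and away from zero. Then $v_n=n\lambda+h+\mathrm{const}+O(\rho^n)$ on compact sets, with $\rho<1$. This holds for every noise law and every $\gamma<\gamma_c$ (Theorem 6.5).
* At $\gamma=\gamma_c$ both conclusions can fail (Proposition 7.1).

Convergence of risk sensitive value iteration is usually derived from mixing of the transition kernel; see the survey [6]. Di Masi and Stettner [8] assume uniform ergodicity, and Borkar and Meyn [7] treat irreducible countable chains. Shen, Obermayer and Stannat [17] assume a local Doeblin condition and a Lyapunov condition for all controls. Arapostathis and Borkar [5] treat compact spaces with a positive transition density, and nondegenerate diffusions. Recent work concerns rates for diffusions [3], finite chains [4], and systems on cones with affine value functions [1]. None of this covers (1), where the laws started from two points may be mutually singular at all times and many controls may be destabilizing.

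Here convexity takes the place of mixing. It gives a Harnack inequality, a maximum principle, and a coupling of optimal trajectories. Several ingredients adapt known ideas. The combination of supersolutions by infimal convolution is in the spirit of [2], and averaging two optimal paths is the value loss argument of turnpike theory [14]. The use of an extremal increment goes back to [10]. The weighted seminorms of Section 6 are modelled on [12] and [13].

**2. Finite horizon problem.** Write $z=(x,u)$, $F(z)=Ax+Bu+W$ and $c_0(x)=\min_{u\in U}c(x,u)$. Let $R$ assign a value in $(-\infty,\infty]$ to each real random variable that is bounded below, and assume:

* (R1) $R$ is convex, $R(0)=0$, and $R(X+a)=R(X)+a$ for constants $a$.
* (R2) If $X\le Y$ a.s., then $R(X)\le R(Y)$. If moreover $R(X)=R(Y)<\infty$, then $X=Y$ a.s.
* (R3) If $X_j\uparrow X$, then $R(X_j)\uparrow R(X)$.

The *exponential case* is $R(X)=\ln Ee^X$. Other examples are the expectation and its proper convex combinations with average value at risk or with the essential supremum. For dynamic programming with such functionals see [16].

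Let $\mathcal C$ be the set of finite convex functions on $\mathbb R^d$ that are bounded below, and put $\bar v=v-\inf v$. A pointwise bounded family of finite convex functions is equi-Lipschitz on bounded sets [15, Theorem 10.6]. Hence it is relatively compact, and pointwise convergence in it is locally uniform.

For $v\in\mathcal C$ and $g>0$ define the convex, possibly infinite, function

$$T_gv(x)=\inf_{u\in U}\big[g\,c(x,u)+R\big(v(F(x,u))\big)\big].\tag{4}$$

The operator $T_g$ is monotone and commutes with the addition of constants. For $g\le g'$ and $0<\kappa\le1$,

$$T_gv\ge gc_0+\inf v,\qquad T_gv\le T_{g'}v-(g'-g)c_0,\qquad T_{\kappa g}(\kappa v)\le\kappa T_gv.\tag{5}$$

LEMMA 2.1. *Where $T_gv$ is finite, the infimum in (4) is attained at exactly one point, called the selector. Let $v_j\in\mathcal C$ be uniformly bounded below, and let $v_j\to v\in\mathcal C$, $g_j\to g>0$, $x_j\to x$. Then $T_gv(x)\le\liminf T_{g_j}v_j(x_j)$. If $T_{g_j}v_j(x_j)\to T_gv(x)<\infty$, then the selectors converge.*

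*Proof.* If $u_j\to u$, then $v_j(F(x_j,u_j))\to v(F(x,u))$. As in Fatou's lemma, (R2) and (R3) give $R(v(F(x,u)))\le\liminf R(v_j(F(x_j,u_j)))$. Controls along which the bracket in (4) stays bounded form a bounded set, because $c$ is coercive. The bracket is strictly convex where it is finite. All the assertions follow by passing to convergent subsequences of controls. ■

In particular the selector is continuous if $T_gv$ is finite everywhere. In the exponential case, backward induction shows that $T_\gamma^nG(x)=\inf_\pi\ln E_x^\pi e^{\gamma S_n+G(x_n)}$ whenever the iterates are finite, and that the selectors are optimal.

For general $R$ define, with $\sup\emptyset=0$,

$$\gamma_c=\sup\{g>0:\ T_gH\le H+L\text{ for some }H\in\mathcal C,\ L<\infty\}.\tag{6}$$

Thus for $g>\gamma_c$ the long run Bellman equation has no solution in $\mathcal C$. If $R$ is positively homogeneous, then $\gamma_c$ is $0$ or $\infty$.

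PROPOSITION 2.2. *In the exponential case $\gamma_c=\sup\{g>0:\sup_x\inf_\pi J_x^g(\pi)<\infty\}$.*

*Proof.* If $T_gH\le H+L$, the selector gives $\ln E_xe^{gS_n}\le\bar H(x)+nL$. Conversely, if $\sup_x\inf_\pi J_x^g(\pi)<L$, then

$$H(x)=\inf_\pi\ln\sum_{n\ge0}e^{-nL}E_x^\pi e^{gS_n}\tag{7}$$

is finite and nonnegative. It is convex by Hölder's inequality, since $S_n$ is convex in $(x,\pi)$. Conditioning on the first triple shows that the series in (7) is at least $e^{gc(x,u_0)-L}Ee^{H(F(x,u_0))}$. Hence $T_gH\le H+L$. ■

**3. Bounds and compactness.** In Sections 3–6 a parameter $0<\gamma<\gamma_c$ is fixed and $T=T_\gamma$.

A *barrier* consists of a level $\tilde\gamma>\gamma$, a constant $\tilde L\ge0$, and a pointwise bounded sequence $(H_t)_{t\ge0}$ of nonnegative convex functions such that $T_{\tilde\gamma}H_{t+1}\le H_t+\tilde L$. Given a barrier, put for $v\in\mathcal C$ and $a\ge0$

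$$D(v)=\sup_{t,x}\big(\bar v(x)-H_t(x)\big),$$

$$C_a=\sup\big\{H_t(2x-y):\ t\ge0,\ (\tilde\gamma-\gamma)c_0(x)+\tfrac\gamma2c_0(y)\le\tilde L+a\big\}.\tag{8}$$

The number $C_a$ is finite because $c_0$ is coercive. The next lemma is the Harnack inequality mentioned above.

LEMMA 3.1. *If $\gamma/2\le g\le\gamma$ and $D(v)<\infty$, then $T_gv\in\mathcal C$ and $D(T_gv)\le\max\{C_a,D(v)-a\}$.*

*Proof.* Assume $\inf v=0$, fix $t$, and let $w=T_gv$. By (5),

$$\tfrac\gamma2c_0\le w\le H_t+D(v)+\tilde L-(\tilde\gamma-\gamma)c_0.$$

So $w-H_t$ attains its maximum at some $x$, and $w$ attains its minimum at some $y$. Moreover

$$\sup(\bar w-H_t)=w(x)-H_t(x)-w(y)\le D(v)+\tilde L-(\tilde\gamma-\gamma)c_0(x)-\tfrac\gamma2c_0(y).$$

If the left side exceeds $D(v)-a$, then $(x,y)$ satisfies the constraint in (8). Convexity of $w$ and the choice of $x$ then give

$$w(x)-w(y)\le w(2x-y)-w(x)\le H_t(2x-y)-H_t(x)\le C_a.\quad■$$

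Let $\mathcal K$ be the set of $v\in\mathcal C$ such that $D(v)\le C_1$ *for every barrier*. These conditions read $v(x)-v(y)\le H_t(x)+C_1$. So $\mathcal K$ is convex, contains $0$, and is closed under finite pointwise limits and the addition of constants. By Lemma 3.1, $T\mathcal K\subset\mathcal K$.

Choose $\gamma<\gamma'<\gamma''$, $L\ge0$ and $0\le H^0\in\mathcal C$ with $T_{\gamma''}H^0\le H^0+L$. By (5), the constant sequence $(\gamma/\gamma')H^0$ is a barrier of level $\gamma\gamma''/\gamma'$. With its constant $C_1$ put $H=H^0+C_1\gamma'/\gamma$. Then

$$T_{\gamma'}H\le H+L,\qquad \bar v\le(\gamma/\gamma')H\quad\text{for }v\in\mathcal K.\tag{9}$$

Whenever $\bar v\le H$ and $g\le\gamma$,

$$\inf v\le T_gv\le\inf v+H+L.\tag{10}$$

Put $\delta=\gamma'-\gamma$. For $0<\theta<1$ let $\gamma_\theta=\gamma+\theta\delta$ and $s=\theta\gamma'/\gamma_\theta$, so that $1-s=(1-\theta)\gamma/\gamma_\theta$. For $v\in\mathcal C$ define the convex function

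$$v^\theta(x)=\inf\big\{(1-\theta)v(y)+\theta H(y'):\ (1-s)y+sy'=x\big\}+\theta\inf v,$$

and write $\bar v^\theta=v^\theta-\inf v$. Values and states are averaged with different weights, and this is what raises the risk level in (11) below.

LEMMA 3.2. *For $v\in\mathcal C$ one has $\inf v\le v^\theta\le v+\theta H$, and $v\le v^\theta$ if $v\in\mathcal K$. If $Tv\le w\in\mathcal C$, then*

$$T_{\gamma_\theta}v^\theta\le w^\theta+\theta L,\qquad Tv^\theta\le w^\theta+\theta(L-\delta c_0).\tag{11}$$

*Consequently, suppose that $w_t\in\mathcal C$, $Tw_{t+1}\le w_t$, $\inf w_t-\inf w_{t+1}\le L'$, and $(\bar w_t)$ is pointwise bounded. Then $(\bar w_t^\theta)$ is a barrier with level $\gamma_\theta$ and constant $L'+L$.*

*Proof.* The first two bounds follow from $H\ge0$ and the choice $y=y'=x$. For $v\in\mathcal K$, (9) gives

$$(1-\theta)\bar v(y)+\theta H(y')\ge\frac{\gamma_\theta}{\gamma}\big[(1-s)\bar v(y)+s\bar v(y')\big]\ge\bar v(x).$$

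Now let $z=(y,u)$ be optimal for $Tv(y)$ and $z'=(y',u')$ be optimal for $T_{\gamma'}H(y')$. For $\zeta=(1-s)z+sz'$,

$$\gamma_\theta c(\zeta)\le(1-\theta)\gamma c(z)+\theta\gamma'c(z'),$$

$$v^\theta(F(\zeta))\le(1-\theta)v(F(z))+\theta H(F(z'))+\theta\inf v.$$

By the convexity of $R$,

$$T_{\gamma_\theta}v^\theta(x)\le(1-\theta)w(y)+\theta\big(H(y')+L+\inf v\big).$$

Since $\inf v\le\inf w$, minimizing over $y,y'$ gives the first inequality in (11). The second follows from (5), and the last assertion is immediate. ■

Let $\mathcal S$ be the set of sequences $w=(w_t)_{t\ge0}$ in $\mathcal K$ that solve the infinite system

$$w_t=Tw_{t+1},\qquad t=0,1,\dots.\tag{12}$$

By (10), $0\le\inf w_t-\inf w_{t+1}\le H(0)+L$ for $w\in\mathcal S$.

LEMMA 3.3. *For each $t$ and all large $j$, let $w_t^j\in\mathcal C$ satisfy $w^j_t=T_{g^j_t}w^j_{t+1}$, where $g_t^j\le\gamma$, $g_t^j\to\gamma$ as $j\to\infty$, and $w_0^j(0)=0$. Suppose that for every barrier and every $t$, $D(w_t^j)\le C_1$ for all large $j$. Then along a subsequence $w^j_t\to w_t$ for every $t$, where $w\in\mathcal S$.*

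*Proof.* For large $j$ one has $\bar w_t^j\le H$. By (10) and a diagonal argument, a subsequence converges to a sequence $(w_t)$ in $\mathcal K$ with $\inf w_t-\inf w_{t+1}\le H(0)+L$. Lemma 2.1 gives $Tw_{t+1}\le w_t$. In particular every $w_t$ is coercive.

For the reverse inequality fix $\theta$, and take $\kappa<1$ with $\kappa\gamma_\theta>\gamma$. By Lemma 3.2 and (5), $(\kappa\bar w_t^\theta)$ is a barrier. So for fixed $t$ and large $j$,

$$w_{t+1}^j\le\kappa\bar w_{t+1}^\theta+C$$

with $C$ independent of $j$. Since $w_{t+1}^\theta\ge w_{t+1}$ is coercive, the right side is at most $w_{t+1}^\theta$ outside a ball. On that ball $w^j_{t+1}\to w_{t+1}$ uniformly. Hence $w^j_{t+1}\le w^\theta_{t+1}+o(1)$ uniformly on $\mathbb R^d$. Applying $T$ and then (11) gives

$$w_t\le Tw_{t+1}^\theta\le Tw_{t+1}+\theta(H+L).$$

Let $\theta\to0$. ■

The lemma applies to $w_t^j=T^{j-t}0-T^j0(0)$, so $\mathcal S$ is nonempty. It also shows that $\mathcal S$ is sequentially compact up to additive constants.

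**4. Infinite system of Bellman equations.** The aim of this section is to show that every element of $\mathcal S$ is stationary. Fix a closed ball $K$ outside which $\delta c_0\ge L+1$.

LEMMA 4.1. *If $w,w'\in\mathcal S$ and $\sup_t(\inf w_t-\inf w_t')<\infty$, then*

$$\sup_t\sup_{\mathbb R^d}(w_t-w_t')=\sup_t\max_K(w_t-w_t').$$

*Proof.* By Lemma 3.2 the functions $(w_t')^\theta-\inf w'_t$ form a barrier. Hence $M=\sup_{t,x}(w_t-(w'_t)^\theta)$ is finite. By (11),

$$w_t\le T(w'_{t+1})^\theta+M\le(w'_t)^\theta+M+\theta(L-\delta c_0).$$

Thus $w_t-(w'_t)^\theta\le M-\theta$ outside $K$, and so

$$M=\sup_t\max_K\big(w_t-(w'_t)^\theta\big).\tag{13}$$

Use $w'_t\le(w'_t)^\theta\le w'_t+\theta H$ and let $\theta\to0$. ■

For $w\in\mathcal S$ let $\hat z_t(x)=(x,\hat u_t(x))$, where $\hat u_t$ is the selector of $Tw_{t+1}$. A sequence of nonempty closed sets $(\Gamma_t)$ is *invariant for $w$* if $F(\hat z_t(x))\in\Gamma_{t+1}$ a.s. for every $t$ and every $x\in\Gamma_t$.

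LEMMA 4.2. *Let $w,w'\in\mathcal S$ satisfy $w_t\le w'_t+M$ for all $t$, and put $\Gamma_t=\{w_t=w'_t+M\}$. If $\Gamma_0\neq\emptyset$, then $(\Gamma_t)$ is invariant for both $w$ and $w'$.*

*Proof.* Let $x\in\Gamma_t$ and let $z$ be optimal for $Tw'_{t+1}(x)$. Then

$$w_t(x)\le\gamma c(z)+R\big(w_{t+1}(F(z))\big)\le\gamma c(z)+R\big(w'_{t+1}(F(z))+M\big)=w_t(x).$$

So $z$ is also optimal for $Tw_{t+1}(x)$, and (R2) gives $F(z)\in\Gamma_{t+1}$ a.s. ■

The next lemma replaces irreducibility.

LEMMA 4.3. *If $(\Gamma_t)$ and $(\Gamma'_t)$ are invariant for the same $w\in\mathcal S$, then there are times $t_j$ and points $x_j\in\Gamma_{t_j}$, $y_j\in\Gamma'_{t_j}$ such that $(x_j)$ and $(y_j)$ converge to the same limit.*

*Proof.* Fix an integer $N\ge2$ and let $\theta=1/N$. For points $x,y,p$ put $q=(1-s)\frac{x+y}2+sp$ and

$$\Phi_t(x,y,p)=(1-\theta)\frac{\bar w_t(x)+\bar w_t(y)}2+\theta H(p)-\bar w_t(q).$$

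Since $w_t$ is convex and $w_t\le w_t^\theta$, we have $\Phi_t\ge0$.

Let $z=\hat z_t(x)$ and $\tilde z=\hat z_t(y)$, and let $z'$ be optimal for $T_{\gamma'}H(p)$. Set

$$\bar c=\frac{c(z)+c(\tilde z)}2,\qquad \Delta=\bar c-c\Big(\frac{z+\tilde z}2\Big)\ge0,\qquad\phi=\operatorname{ess\,inf}\Phi_{t+1}\big(F(z),F(\tilde z),F(z')\big).$$

Write $T\bar w_{t+1}=\bar w_t+a_t$, where $a_t\ge0$. At the state $q$ use the pair $\zeta=(1-s)\frac{z+\tilde z}2+sz'$. The definition of $\phi$ and the convexity of $R$ give

$$\bar w_t(q)+a_t\le\gamma c(\zeta)-\phi+(1-\theta)\Big[\frac{\bar w_t(x)+\bar w_t(y)}2+a_t-\gamma\bar c\Big]+\theta\big[H(p)+L-\gamma'c(z')\big].$$

Now $c(\zeta)\le(1-s)(\bar c-\Delta)+sc(z')$, while $\gamma s\le\theta\gamma'$ and $\gamma(s-\theta)=(1-s)\theta\delta$. Therefore

$$\phi\le\Phi_t(x,y,p)+\theta L-(1-s)(\theta\delta\bar c+\gamma\Delta).\tag{14}$$

Start from fixed $x\in\Gamma_0$, $y\in\Gamma_0'$ and $p=0$, so that $\Phi_0\le H(x)+H(y)+H(0)$. At each step choose a realization of $(A,B,W)$ for which $F(z)\in\Gamma_{t+1}$, $F(\tilde z)\in\Gamma'_{t+1}$ and $\Phi_{t+1}\le\phi+\theta$. The first two events are almost sure and the third has positive probability, so this is possible. Continue from the triple $(F(z),F(\tilde z),F(z'))$.

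Sum (14) over $N$ steps and use $1-s\ge\gamma/(2\gamma')$. This gives $\sum_{t<N}(\bar c_t/N+\Delta_t)\le C$ with $C$ independent of $N$. Hence at some time $t<N$ both $\bar c_t\le C$ and $\Delta_t\le C/N$. As $N\to\infty$ the corresponding pairs $z,\tilde z$ stay bounded. Along a subsequence they converge, and their limits coincide by the strict convexity of $c$. ■

THEOREM 4.4. *There are $\lambda\in\mathbb R$ and $h\in\mathcal K$ with $h(0)=0$ such that every $w\in\mathcal S$ has the form $w_t=h-t\lambda+\mathrm{const}$. In particular $Th=h+\lambda$.*

*Proof.* For $k\ge1$ let $\lambda_k^+$ and $\lambda_k^-$ be the supremum and infimum of $w_t(x)-w_{t+k}(x)$ over all $w\in\mathcal S$, $t$ and $x$.

*Step 1. The extremes are attained.* The set $\mathcal S$ is invariant under shifts of time. Apply Lemma 4.1 to $(w_t)$ and $(w_{t+k})$ in both orders. It shows that one may restrict to $x\in K$, and then by shifting to $t=0$. By Lemma 3.3 both extremes are finite and attained.

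*Step 2. Doubling.* Let $w$ attain $\lambda_k^+$ at $t=0$, and put $\Gamma_t=\{w_t-w_{t+k}=\lambda_k^+\}$. By Lemma 4.2, $(\Gamma_t)$ is invariant for $(w_t)$ and for $(w_{t+k})$. Hence both $(\Gamma_t)$ and $(\Gamma_{t+k})$ are invariant for $(w_{t+k})$. Take $x_j\in\Gamma_{t_j}$ and $y_j\in\Gamma_{t_j+k}$ from Lemma 4.3. The functions $w_t$ are equi-Lipschitz on bounded sets, so

$$(w_{t_j}-w_{t_j+2k})(x_j)=(w_{t_j}-w_{t_j+k})(x_j)+(w_{t_j+k}-w_{t_j+2k})(y_j)+o(1)\to2\lambda_k^+.$$

Thus $\lambda_{2k}^+\ge2\lambda_k^+$. The same argument with a minimizing $w$ gives $\lambda_{2k}^-\le2\lambda_k^-$. Therefore

$$k(\lambda_1^+-\lambda_1^-)\le\lambda_k^+-\lambda_k^-\qquad\text{for }k=2,4,8,\dots.\tag{15}$$

*Step 3. A sublinear bound.* Let $w,w'\in\mathcal S$, normalized so that $\inf w_k=\inf w'_k=0$. The barrier obtained from $w'$ in Lemma 3.2 is bounded by $2H$, has level $\gamma_\theta$, and has constant $H(0)+2L$. By (8), its $C_1$ is at most a number $C(\theta)$ independent of $w'$. So $w_k\le(w_k')^\theta+C(\theta)$, and $k$ applications of (11) give

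$$w_0\le w_0'+H+k\theta L+C(\theta).$$

Since $0\le\bar w_t,\bar w'_t\le H$, it follows that

$$\lambda_k^+-\lambda_k^-\le k\theta L+C(\theta)+3\max_KH.$$

In (15) let $k\to\infty$ and then $\theta\to0$. This gives $\lambda_1^+=\lambda_1^-=:\lambda$, so $w_t=w_0-t\lambda$ for every $w\in\mathcal S$.

*Step 4. Uniqueness.* For $w,w'\in\mathcal S$ the difference $w_t-w'_t$ now does not depend on $t$. By Lemma 4.1 it attains its maximum and its minimum. By Lemma 4.2 the two sets where it does so are invariant for $w$, and by Lemma 4.3 they meet. Hence the difference is constant. ■

**5. Long run functional: finite horizon and discounted approach.** Let $(h,\lambda)$ be the pair from Theorem 4.4, and let $\hat u$ be the selector of $Th$.

THEOREM 5.1. *Assume (R1)–(R3) and $0<\gamma<\gamma_c$.*

(i) *Let $G\in\mathcal C$ with $G-h$ bounded above, for instance $G=0$, and let $v_n=T^nG$. Then $v_n-v_n(0)\to h$, $v_{n+1}-v_n\to\lambda$, and the selectors of $Tv_n$ converge to $\hat u$, all uniformly on compact sets.*

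(ii) *The pair $(h,\lambda)$ is minimal: if $h'\in\mathcal C$ and $Th'\le h'+\lambda'$, then $\lambda'\ge\lambda$, and if $\lambda'=\lambda$, then $h-h'$ is bounded above.*

(iii) *If $h'\in\mathcal C$, $Th'=h'+\lambda'$ and $h'-h$ is bounded above, then $\lambda'=\lambda$ and $h'-h$ is constant.*

*Proof.* (i) Since $h\in\mathcal K$, we have $D(G)<\infty$ for every barrier. By Lemma 3.1, $D(v_n)\le C_1$ for large $n$. For any $n_j\to\infty$, Lemma 3.3 applies to $w_t^j=v_{n_j-t}-v_{n_j}(0)$. By Theorem 4.4 the resulting subsequential limit is $(h-t\lambda)_{t\ge0}$. This proves the first two limits, and Lemma 2.1 gives the third.

(ii) Since $T^n0\le h'-\inf h'+n\lambda'$, part (i) gives $\lambda\le\lambda'$. If $\lambda'=\lambda$, the derivation of (13) applies to $w_t=h-t\lambda$ and $w'_t=h'-t\lambda$, because it uses only (11) and the barrier property. Hence $h-(h')^\theta\le\max_Kh-\inf h'$. Use $(h')^\theta\le h'+\theta H$ and let $\theta\to0$.

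(iii) Apply (i) with $G=h'$. ■

For $0<\beta<1$ and $0<g\le\gamma$, let $w^\beta(\cdot,g)$ be the increasing limit of $T_gT_{g\beta}\cdots T_{g\beta^n}0$. In the exponential case this is the discounted value function constructed in [9, Section 7].

THEOREM 5.2. *Under the assumptions of Theorem 5.1, as $\beta\uparrow1$, one has $w^\beta(\cdot,\gamma)-w^\beta(0,\gamma)\to h$ uniformly on compact sets and $w^\beta(0,\gamma)-w^\beta(0,\gamma\beta)\to\lambda$.*

*Proof.* Fix a barrier. Induction with (5) gives, for all $t$,

$$0\le w^\beta(\cdot,g)\le\frac g{\tilde\gamma}\Big(H_t+\frac{\tilde L}{1-\beta}\Big).$$

So $w_t=w^\beta(\cdot,\gamma\beta^t)$ satisfies $D(w_t)\le\tilde L/(1-\beta)$. By monotonicity and Lemma 2.1, $w_t=T_{\gamma\beta^t}w_{t+1}$.

Let $N=\lfloor1/(4(1-\beta))\rfloor\ge1$. Then $\beta^{2N}\ge1/2$ and $D(w_{2N})\le8\tilde LN$. Applying Lemma 3.1 $N$ times with $a=8\tilde L$ gives $D(w_N)\le C_{8\tilde L}$. Applying it further with $a=1$ gives $D(w_t)\le C_1$ for each fixed $t$, once $\beta$ is close to $1$. Lemma 3.3 and Theorem 4.4 complete the proof. ■

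COROLLARY 5.3. *In the exponential case with $\gamma<\gamma_c$, every strategy satisfies $\liminf_n\frac1n\ln E_x^\pi e^{\gamma S_n}\ge\lambda$ for all $x$, and $J_x^\gamma(\hat u)=\lambda$.*

*Proof.* Theorem 5.1 gives $T^n0(x)/n\to\lambda$. Under $\hat u$ one has $\ln E_xe^{\gamma S_n}\le\bar h(x)+n\lambda$. ■

REMARK 5.4. In the scalar model of [9], $A=a$ and $B=b\ne0$ are constants. Put $H_*(x)=c(x,-ax/b)$. Then $T_g(gH_*)\le gH_*+\ln Ee^{gH_*(W)}$, so either of the moment conditions (52) and (75) of [9] gives $\gamma_c\ge1$. The functions in [9, Remark 9.2] are therefore independent of their index for every $\gamma<1$. The same is true for $\gamma=1$ if $Ee^{gH_*(W)}<\infty$ for some $g>1$. For the additive criterion, $EH_*(W)<\infty$ already gives $\gamma_c=\infty$.

**6. Long run exponential functional: rate of convergence.** In this section the following is assumed.

(E) $R(X)=\ln Ee^X$ and $U=\mathbb R^m$. The matrices $A,B$ are deterministic, and $A+B\Theta$ has spectral radius less than $1$ for some $\Theta$. The cost is $C^2$, with $\mu I\le\nabla^2c\le\mu^{-1}I$ for some $\mu>0$.

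Put $V(x)=1+|x|^2$. The constants $C<\infty$ and $\rho<1$ may change from line to line. A trajectory $(z_j)$ starting at $x$ can be changed into one starting at $x+\xi$ by adding the deterministic sequence

$$\zeta_j=(\xi_j,\Theta\xi_j),\qquad\xi_j=(A+B\Theta)^j\xi,\qquad|\zeta_j|\le C\rho^j|\xi|.\tag{16}$$

LEMMA 6.1. *Under (E), $\gamma_c=\sup\{g>0:\inf_\pi J_0^g(\pi)<\infty\}$. For $\gamma<\gamma_c$ the function $H$ in (9) can be chosen with $H\le CV$. There are then $y_0$ and $\varepsilon>0$ such that $Ee^{H(y_0+W)}<\infty$ and*

$$\bar v(y+W)+\varepsilon|W|^2\le H(y_0+W)+CV(y)\qquad(v\in\mathcal K,\ y\in\mathbb R^d).\tag{17}$$

*Proof.* Let $J_0^g(\pi)<\infty$ and $g'<g$. Since $|\nabla c|^2\le2c/\mu$, we have $g'c(z+\zeta)\le gc(z)+C|\zeta|^2$. By (16), from each $x$ there is a strategy with $\ln E_xe^{g'S_n}\le C(n+V(x))$. So for large $L$ the function (7) at level $g'$ is at most $CV$. This proves the first two assertions.

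The point $y_0$ exists because $T_{\gamma'}H(0)<\infty$. Subgradients of $H$ grow at most linearly, so

$$H(y+W)\le H(y_0+W)+\varepsilon|W|^2+C_\varepsilon V(y).$$

Also $H\ge\gamma'c_0-L$, so $(1-\gamma/\gamma')H(y_0+W)\ge2\varepsilon|W|^2-C$ for small $\varepsilon$. Together with (9) these bounds give (17). ■

From $x=0$ the feedback $u=\Theta x$ gives $S_n\le C(n+\sum_{t\le n}|W_t|^2)$. Hence $\gamma_c>0$ for every sub-Gaussian noise, and $\gamma_c=\infty$ for bounded noise.

Let $v_n=T^n0$, so that $v_1=\gamma c_0$. Fix $n$ and $\sigma\in[0,1]$, and put $w_t=T^{n-t}(\sigma v_1)\in\mathcal K$ for $0\le t\le n$. With $\hat u_t$ the selector of $Tw_{t+1}$ and $y=Ax+B\hat u_t(x)$, define the Markov kernels

$$Q_tf(x)=\frac{E\big[e^{w_{t+1}(y+W)}f(y+W)\big]}{Ee^{w_{t+1}(y+W)}},\qquad Q_{t,t+k}=Q_t\cdots Q_{t+k-1}.$$

Expectation for this chain is denoted by $E_Q$. *The constants below do not depend on $n$, $\sigma$ or $t$.*

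By (10), $\gamma c(x,\hat u_t(x))\le H(x)+L$, so $|\hat u_t(x)|^2+V(y)\le CV(x)$. Hence (17) and Markov's inequality give

$$Q_t\big(x,\{V>C(V(x)+r)\}\big)\le e^{-r}\qquad(r\ge0).\tag{18}$$

In particular $Q_tV\le CV$ and $Q_tV^2\le CV^2$.

LEMMA 6.2. *There are functions $V_t$ with $C^{-1}V\le V_t\le CV$ and $Q_tV_{t+1}\le\rho V_t+C$. Consequently $Q_{t,t+k}V\le C\rho^kV+C$. Moreover $Q_{t,t+k}V^{1+\alpha}\le CV^{1+\alpha}$ for some $\alpha\in(0,1)$.*

*Proof.* Define

$$Y_t(x)=\liminf_{\theta\to0,\ x'\to x}\frac{w_t^\theta(x')-w_t(x')}{\theta}.$$

This function is lower semicontinuous, and $0\le Y_t\le H$ by Lemma 3.2. Take $\theta_i\to0$ and $x_i\to x$ realizing the lower limit. Let $u_i$ be the selector of $Tw_{t+1}^{\theta_i}$ at $x_i$. Put $y_i=Ax_i+Bu_i$ and $\ell_i=e^{w_{t+1}(y_i+W)}/Ee^{w_{t+1}(y_i+W)}$. Jensen's inequality and (11) give

$$w_t(x_i)+E\big[\ell_i\,(w_{t+1}^{\theta_i}-w_{t+1})(y_i+W)\big]\le Tw_{t+1}^{\theta_i}(x_i)\le w_t^{\theta_i}(x_i)+\theta_i\big(L-\delta c_0(x_i)\big).$$

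The middle term tends to $w_t(x)$, so $u_i\to\hat u_t(x)$ by Lemma 2.1. By (17) the denominators of $\ell_i$ converge. Subtract $w_t(x_i)$, divide by $\theta_i$ and apply Fatou's lemma to obtain

$$Q_tY_{t+1}\le Y_t+L-\delta c_0.$$

Since $Y_t\le CV\le C(1+c_0)$, the function $V_t=Y_t+\varepsilon V$ has the required properties for small $\varepsilon$. Finally, by Hölder's inequality,

$$Q_tV_{t+1}^{1+\alpha}\le(\rho V_t+C)^{1-\alpha}(CV_t^2)^\alpha.$$

For small $\alpha$ this is at most $\rho'V_t^{1+\alpha}+C$ with $\rho'<1$, and iteration gives the last assertion. ■

LEMMA 6.3. *Each $w_t$ is $C^2$, with $\nabla^2w_t\le CV\,I$, and each $\hat u_t$ is $C^1$. Let $\zeta=(\xi,D\hat u_t(x)\xi)$ and $\xi'=A\xi+BD\hat u_t(x)\xi$, and let $x'$ have law $Q_t(x,\cdot)$. Then*

$$\xi^T\nabla^2w_t(x)\xi=\gamma\,\zeta^T\nabla^2c\,\zeta+E_Q\big[\xi'^T\nabla^2w_{t+1}(x')\xi'\big]+\operatorname{Var}_Q\big(\nabla w_{t+1}(x')\cdot\xi'\big).\tag{19}$$

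*Proof.* The function $w_n=\sigma\gamma c_0$ is $C^2$ with bounded Hessian. Suppose the assertions hold for $w_{t+1}$. By (17), $\ln Ee^{w_{t+1}(y+W)}$ can be differentiated twice under the expectation. The implicit function theorem then gives the smoothness of $\hat u_t$ and $w_t$, together with (19).

For the Hessian bound let $|\xi|=1$, and add $r$ times the sequence (16) to the optimal trajectory from $x$. Taylor's formula gives

$$w_t(x+r\xi)\le w_t(x)+Cr^2+\ln E_Qe^{rX}.$$

Here $X$ is the first variation of the total cost, so $|X|\le C\sum_{j=t}^n\rho^{j-t}V(x_j)^{1/2}$. By iterating (18), $X$ has all exponential moments. By Lemma 6.2, $E_QX^2\le CV(x)$. Add the inequalities for $r$ and $-r$, divide by $r^2$, and let $r\to0$. ■

For $t<n$ put $N_t(x,\xi)^2=\xi^T\nabla^2w_t(x)\xi$, and put $N_n(x,\xi)=\varepsilon|\xi|$ with $\varepsilon$ small. Since $|\xi'|\le C|\zeta|$, Lemma 6.3 gives a constant $\kappa>0$ such that, for all $t<n$,

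$$E_QN_{t+1}(x',\xi')^2+\operatorname{Var}_Q\big(\nabla w_{t+1}(x')\cdot\xi'\big)\le\Big(1-\frac\kappa{V(x)}\Big)N_t(x,\xi)^2.\tag{20}$$

For $f\in C^1$ and constants $\eta,b>0$ define the seminorms

$$[f]_t=\sup_{x,\ \xi\ne0}\frac{|\nabla f(x)\cdot\xi|}{N_t(x,\xi)\sqrt{1+\eta V_t(x)}},\qquad\|f\|=\inf_{a\in\mathbb R}\sup_x\frac{|f(x)-a|}{1+b\sqrt{V(x)}}.$$

With $\Sigma(x,y)=\sqrt{V(x)}+\sqrt{V(y)}$, one has $\|f\|=\sup_{x,y}|f(x)-f(y)|/(2+b\Sigma)$, as in [12]. Indeed, if the last supremum is $1$, take $a=\inf(f+1+b\sqrt V)$.

LEMMA 6.4. *For suitable $\eta$ and $b$, $\|Q_{0,n}f\|\le C\rho^n(\|f\|+[f]_n)$.*

*Proof.* *Step 1. Gradients.* We have

$$\nabla Q_tf(x)\cdot\xi=E_Q[\nabla f(x')\cdot\xi']+\operatorname{Cov}_Q\big(f(x'),\nabla w_{t+1}(x')\cdot\xi'\big).$$

By (20) and the Cauchy–Schwarz inequality, the absolute value is at most

$$N_t(x,\xi)\Big([f]_{t+1}\sqrt{(1-\kappa/V)(1+\eta\rho V_t+\eta C_*)}+C\|f\|\sqrt V\Big),$$

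where $\rho$ and $C_*$ are the drift constants from Lemma 6.2. On the set $\{V_t\le2C_*/(1-\rho)\}$ the factor $1-\kappa/V$ is bounded away from $1$. Choose $\eta$ so that $(1-\kappa/V)(1+\eta C_*)$ is still bounded away from $1$ there. Off this set, $\rho V_t+C_*\le\frac{1+\rho}2V_t$. In both cases the first square root is at most $\rho_1\sqrt{1+\eta V_t}$ with $\rho_1<1$.

Lemma 6.2 gives $\|Q_{t,t+k}f\|\le C\|f\|$. Iteration therefore yields

$$[Q_{t,t+k}f]_t\le\rho_1^k[f]_{t+k}+C'\|f\|,\tag{21}$$

where $C'$ depends on $b$ but not on $k$.

*Step 2. Overlap of path laws.* Choose $C_0$ and $k_0$ so that $Q_{t,t+k}\sqrt V\le\frac14\sqrt V+C_0$ for $k\ge k_0$. Let $\Sigma(x,y)\le8C_0$, and take $t=0$ to simplify notation. Run the optimal trajectories $(x_j)$ from $x$ and $(y_j)$ from $y$ with the same noise. The density

$$\Lambda^x=\exp\Big(\gamma\sum_{j<k}c(x_j,\hat u_j(x_j))+w_k(x_k)-w_0(x)\Big)$$

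turns $(x_j)_{j\le k}$ into the chain with kernels $Q_j$. Define $\Lambda^y$ in the same way, and let $Z=\sum_{j<k}|x_j-y_j|^2$.

The average of the two control processes is a strategy from $(x+y)/2$. Uniform convexity of $c$ and convexity of $w_k$ give

$$E\big[\sqrt{\Lambda^x\Lambda^y}\,e^{-\gamma\mu Z/8}\big]\ge\exp\Big(w_0\Big(\frac{x+y}2\Big)-\frac{w_0(x)+w_0(y)}2\Big)\ge e^{-(H(x)+H(y))/2}.$$

Put $M=\min(\Lambda^x,\Lambda^y)e^{-\gamma\mu Z/4}$. Since $E\max(\Lambda^x,\Lambda^y)\le2$, the Cauchy–Schwarz inequality gives $EM\ge\varepsilon_0$, where $\varepsilon_0>0$ does not depend on $k,x,y$. Also $E[MZ]\le C$. Hence for some $j<k$,

$$E\big[M|x_j-y_j|^2\big]\le C/k.\tag{22}$$

*Step 3. Oscillations.* Set $b=\varepsilon_0/(2C_0)$ and let $k\ge k_0$. Subtract a constant from $f$ so that $|f|\le\|f\|(1+b\sqrt V)$, and let $f_j=Q_{j,k}f$. For $x,y$ as in Step 2,

$$f_0(x)-f_0(y)=E\big[M(f_j(x_j)-f_j(y_j))\big]+E\big[(\Lambda^x-M)f_j(x_j)\big]-E\big[(\Lambda^y-M)f_j(y_j)\big].$$

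The last two terms together are bounded in absolute value by

$$\|f\|\big(2-2\varepsilon_0+2bC_0+\tfrac b4\Sigma\big)=\|f\|\big(2-\varepsilon_0+\tfrac b4\Sigma\big).$$

For the first term write $\tilde V=V(x_j)+V(y_j)$. The difference $|f_j(x_j)-f_j(y_j)|$ is at most $C[f_j]_j\tilde V|x_j-y_j|$, and also at most $C\|f_j\|\tilde V^{1/2}$. Take the geometric mean of these bounds and apply Hölder's inequality. By (21), (22) and $E[M\tilde V]\le C$, the first term is bounded by $Ck^{-1/4}(\|f\|+[f]_k)$.

If instead $\Sigma(x,y)>8C_0$, then directly $|f_0(x)-f_0(y)|\le\|f\|(2+\frac b2\Sigma)$. Combining the two cases, there is $\rho_2<1$ such that

$$\|Q_{t,t+k}f\|\le\rho_2\|f\|+Ck^{-1/4}\big(\|f\|+[f]_{t+k}\big).\tag{23}$$

Choose $\nu>0$ with $\rho_2+\nu C'<1$, and then choose $k$ large. By (21) and (23), each block of $k$ kernels contracts $\|f\|+\nu[f]$ by a fixed factor less than $1$. The remaining fewer than $k$ kernels cost only a constant. ■

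THEOREM 6.5. *Assume (E) and $0<\gamma<\gamma_c$. There are $a\in\mathbb R$, $C<\infty$ and $\rho<1$ such that the values (2) satisfy*

$$|v_n(x)-n\lambda-h(x)-a|\le C\rho^n(1+|x|^2)^2.\tag{24}$$

*The finite horizon selectors converge to $\hat u$ geometrically on compact sets. For each $x$, the stationary strategy $\hat u$ minimizes $E_x^\pi e^{\gamma S_n}$ up to a factor that is bounded in $n$.*

*Proof.* Write $\psi_n^\sigma=Q_{0,n}v_1$ for the kernels with horizon $n$ and parameter $\sigma$. For $r\ge1$ the function $f=rv_1/(r+v_1)$ satisfies

$$\|f\|+[f]_n\le Cr,\qquad0\le v_1-f\le r^{-\alpha}v_1^{1+\alpha}.$$

Lemmas 6.2 and 6.4 give $|\psi_n^\sigma(x)-\psi_n^\sigma(0)|\le C(r\rho^n+r^{-\alpha})V(x)^2$. Taking $r=\rho^{-n/2}$ and renaming $\rho$, we obtain

$$|\psi_n^\sigma(x)-\psi_n^\sigma(0)|\le C\rho^nV(x)^2.$$

The function $\psi_{n+1}^\sigma$ is obtained by applying one more kernel to $\psi_n^\sigma$. So (18) also gives $|\psi^\sigma_{n+1}(0)-\psi^\sigma_n(0)|\le C\rho^n$.

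By the envelope theorem and backward induction, $\partial_\sigma w_t=Q_t\partial_\sigma w_{t+1}$. Differentiation under the expectation is justified by (17), since these derivatives grow at most quadratically. Therefore

$$v_{n+1}-v_n=T^nv_1-T^n0=\int_0^1\psi_n^\sigma\,d\sigma.$$

Thus $v_{n+1}-v_n$ is within $C\rho^nV^2$ of a fixed constant, which equals $\lambda$ by Theorem 5.1. Summing over $n$, and using Theorem 5.1 again to identify the limit, gives (24).

By (24), (17) and Jensen's inequality, $\ln Ee^{v_n(y+W)-n\lambda-a}$ differs from $\ln Ee^{h(y+W)}$ by $O(\rho^n)$ on bounded sets. Uniform convexity in $u$ then shows that the selectors differ by $O(\rho^{n/2})$ on compact sets. The last assertion follows from (24) and the bound $\ln E_xe^{\gamma S_n}\le\bar h(x)+n\lambda$ under $\hat u$. ■

**7. Exponential functional at the critical parameter.** The restriction $\gamma<\gamma_c$ cannot be replaced by finiteness of the long run cost. The example below reduces to a random walk killed near the origin. Such a walk remembers the side on which it started, an effect known for Yaglom limits [11].

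PROPOSITION 7.1. *Let $d=m=1$, $U=\mathbb R$, $A=-1/2$, $B=0$, $W\sim N(1,1)$, and*

$$c(x,u)=\tfrac18(x-6)^2+\varepsilon\big(1-e^{-x^2/8}\big)+u^2.$$

*For small $\varepsilon>0$ the exponential problem satisfies (E) and has $\gamma_c=1$. At $\gamma=1$ the optimal long run cost is bounded in $x$, but $v_n(1)-v_n(-1)$ does not converge.*

*Proof.* Put $h_0(x)=x^2/4-x$ and $\chi(x)=e^{-x^2/8}$. Let $\Pi f(x)=Ef(x+Y)$ with $Y\sim N(0,2)$, and let $\mathcal Lf=e^{-\varepsilon\chi}\Pi f$. The identity

$$h_0(y)-\tfrac12\big(y+\tfrac x2-1\big)^2+\tfrac18(x-6)^2=h_0(x)+4-\tfrac14(x+y)^2$$

shows that, with $L=4+\varepsilon+\frac12\ln2$, one has $T_1h_0\le h_0+L$ and

$$v_n(x)=h_0(x)+nL+\ln f_n\big((-1)^nx\big),\qquad f_n=\mathcal L^ne^{-h_0}.\tag{25}$$

In particular the optimal long run cost at $\gamma=1$ is at most $L$, and $\gamma_c\ge1$. The functions $k_t(x)=xt^{-3/2}e^{-x^2/(4t)}$ satisfy $\Pi k_t=k_{t+1}$ and $|k_t'|\le t^{-3/2}$.

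*Lower bound for the odd part.* Order odd functions by their values on $(0,\infty)$. Both $\Pi$ and $\mathcal L$ preserve this order, and $\mathcal Lf\le\Pi f$ when $f\ge0$ in it. The odd part of $e^{-h_0}$ is $e^{-x^2/4}\sinh x\ge k_1$. Since $\chi k_t\le2^{3/2}t^{-3/2}k_2$,

$$k_{n+1}-\mathcal L^nk_1=\sum_{j<n}\mathcal L^j\big[(1-e^{-\varepsilon\chi})k_{n-j+1}\big]\le2^{3/2}\varepsilon\sum_{j<n}(n-j+1)^{-3/2}k_{j+2}.$$

At $x=1$ the right side is at most $C\varepsilon(n+1)^{-3/2}$, with an absolute constant $C$. For small $\varepsilon$, therefore,

$$f_n(1)-f_n(-1)\ge2\mathcal L^nk_1(1)\ge(n+1)^{-3/2}.\tag{26}$$

*Upper bound.* For $t\ge b^2\ge4$ put $p_t(x)=k_t(|x|+b)$. For $x\ge0$,

$$\Pi p_t(x)-p_{t+1}(x)\le2t^{-3/2}E(x+Y)^-\le Ct^{-3/2}e^{-x^2/4},$$

while $p_{t+1}\ge C^{-1}bt^{-3/2}\chi$. By symmetry, $\Pi p_t\le(1+C\chi/b)p_{t+1}$ on $\mathbb R$. For large $b$ this gives $\mathcal Lp_t\le p_{t+1}$. Since $e^{-h_0}$ is at most a multiple of $p_{b^2}$, it follows that $f_n(-1)\le C_\varepsilon(n+1)^{-3/2}$.

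Together with (26) this gives $f_n(1)/f_n(-1)\ge1+1/C_\varepsilon$. By (25),

$$v_n(1)-v_n(-1)=-2+(-1)^n\ln\frac{f_n(1)}{f_n(-1)},$$

which does not converge. Theorem 5.1 now excludes $\gamma_c>1$. ■

REMARK 7.2. For the system (1), the dependence on the index anticipated in [9, Remark 9.2] is thus impossible below $\gamma_c$, while oscillation can occur at $\gamma_c$. The example has $B=0$ and is not symmetric. It does not decide the borderline case $\gamma=\gamma_c=1$ of the even scalar model in [9].
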